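# Hardness of Scenario-Explanation via Absorbing States: A Single Reduction for Three Scenarios

Claude

*Autonomous unpublished manuscript*

**Keywords:** Explainable Artificial Intelligence, Reinforcement Learning, Parameterized Complexity.

**Abstract:** Saulières, Cooper and Bannay explain a policy by its best-case, worst-case and most-probable scenarios. Their main theorem states that each is W[1]-hard to find, the third under the condition that a credibility threshold α is less than 1. We give a simpler proof, using one construction with one action, uniform transitions and a two-valued reward. It relies on no completeness theorem. It also removes the condition on α and yields W[P]-hardness.

## 1 INTRODUCTION

In Reinforcement Learning (RL), an agent follows a policy in an environment whose responses may be random. One way to explain the policy is to show a user what may happen during the next $k$ steps. Scenario-Explanation (Saulières et al., 2023) shows three such futures: a best one, a worst one and a most probable one. Its authors approximate these scenarios, and justify doing so by their Proposition 1, which states that exact computation is W[1]-hard in the parameter $k$.

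The aim of this paper is to simplify the proof of that result. We let the environment choose a candidate solution to a hard problem, one element at a time, and make it stop moving if the candidate is correct. One step later, a correct candidate has earned a reward and has also been spared a random choice. Its scenario is therefore both best and most probable.

We first give the definitions and the proof, then compare the proof with earlier work and discuss its scope.

## 2 SCENARIO-EXPLANATION

A Markov Decision Process (MDP) $\langle S,A,R,p\rangle$ has states $S$, actions $A$, rewards $R(s,a)$ and transition probabilities $p(s'|s,a)$. A policy $\pi$ chooses action $a$ in state $s$ with probability $\pi(a|s)$. A state is *absorbing* if it leads to itself with probability 1. The next two definitions restate those of (Saulières et al., 2023).

**Definition 1.** A *length-$k$ scenario* is a sequence $\sigma=s_0,a_0,\ldots,a_{k-1},s_k$ of alternating states and actions. For $\alpha,\beta\in[0,1]$, it is *$(\alpha,\beta)$-credible* if, for all $i<k$,

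$$\pi(a_i|s_i)\ge\beta\max_{a}\pi(a|s_i)\quad\text{and}\quad p(s_{i+1}|s_i,a_i)\ge\alpha\max_{s}p(s|s_i,a_i).$$

**Definition 2.** The reward and the probability of $\sigma$ are

$$R(\sigma)=R(s_{k-1},a_{k-1}),\qquad Pr(\sigma)=\prod_{i=0}^{k-1}\pi(a_i|s_i)\,p(s_{i+1}|s_i,a_i).$$

Among the credible length-$k$ scenarios with a given initial state $s_0$, a *best-case* scenario-explanation maximizes $R(\sigma)$, a *worst-case* one minimizes $R(\sigma)$, and a *most-probable* one maximizes $Pr(\sigma)$.

The input to each of the three problems is the MDP, $\pi$, $s_0$ and $k$. The MDP is described by rules, as it implicitly is in the original proof, whose states contain sets of vertices. (Given full tables, dynamic programming solves all three problems in time polynomial in $k$ and the table size.) To be definite, states are bit strings, and Boolean circuits compute the rewards and list the possible actions and successors with their probabilities. Section 2.1 shows that much simpler rules suffice.

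From complexity theory we need only a definition (Downey and Fellows, 1995a). An *fpt-reduction* maps an instance of size $N$ and parameter $m$, in time $f(m)N^{O(1)}$, to an equivalent instance with parameter at most $f(m)$, for some computable $f$.

**Definition 3.** An instance of WEIGHTED CIRCUIT SATISFIABILITY (WCS) is a Boolean circuit $C$, with a set $V$ of $n\ge1$ inputs, and a parameter $m$. A *solution* is an $m$-element set $X\subseteq V$ such that $C$ accepts when exactly the inputs in $X$ are true. The question is whether a solution exists. W[P] is the class of problems that fpt-reduce to WCS. Its subclass W[1] is defined in the same way using restricted circuits, namely those of constant depth with at most one gate of unbounded fan-in on each path.

A problem of finding a scenario is *hard* for a class if every problem in the class can be decided, within the time and parameter bounds above, using one call to any solver for it.

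**Proposition 1.** Let $\alpha,\beta\in[0,1]$ be fixed. With $k$ as the parameter, each of the problems of finding a best-case, a worst-case and a most-probable length-$k$ scenario-explanation is W[P]-hard, and hence W[1]-hard.

*Proof.* Let $(C,m)$ be an instance of WCS. We may assume $m\le n-2$, since otherwise there are at most $n$ candidate sets and we can test them all.

The states are the subsets of $V$. There is a single action, and hence a single policy. The solutions and the set $V$ are absorbing. In any other state $X$, the environment adds to $X$ a uniformly random element of $V\setminus X$. The reward is 1 in a solution and 0 elsewhere. Take $s_0=\emptyset$ and $k=m+1$. The circuits for this MDP can be built in polynomial time, since they only count the elements of $X$, evaluate $C$ and list at most $n$ successors.

The successors of each state are equally likely, so every scenario of positive probability is credible, whatever $\alpha$ and $\beta$ are. No set of size less than $m$ is absorbing. Thus the first $m$ steps of such a scenario add $m$ elements, and $s_m$ can be any $m$-element set. These steps always have the same probability $c=1/\big(n(n-1)\cdots(n-m+1)\big)$. Including the last step gives

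$$\big(R(\sigma),\,Pr(\sigma)\big)=\begin{cases}(1,\ c) & \text{if } s_m \text{ is a solution,}\\[2pt] \big(0,\ c/(n-m)\big) & \text{otherwise.}\end{cases}$$

Suppose that a solution exists. Then some credible scenario has reward 1 and probability $c$. As $n-m\ge2$, any scenario from $\emptyset$ in which $s_m$ is not a solution has reward 0 and probability less than $c$. (This includes those of probability 0, which are credible when $\alpha=0$.) Hence $s_m$ is a solution in every best-case and every most-probable scenario-explanation.

We can therefore decide $(C,m)$ by finding either kind of scenario-explanation and testing whether its state $s_m$ is a solution. For the worst case, negate the reward. $\square$

### 2.1 Representation and Reward

The following remarks are not needed for Proposition 1. They show that W[1]-hardness does not depend on the conventions chosen above.

First, the MDP can be specified by just a graph and an integer, as in the original proof. Let $V$ be the vertex set of a graph and read "solution" as "clique of size $m$". The proof is then a reduction from CLIQUE, which is W[1]-complete when parameterized by the clique size (Downey and Fellows, 1995b). So all three problems remain W[1]-hard, for all $\alpha$ and $\beta$, when the rules of the MDP only add a vertex, count vertices and test adjacency.

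Secondly, $R(\sigma)$ may instead be the reward of the final state $s_k$, or the sum of the rewards along $\sigma$. Under either convention, if a solution exists then some credible scenario has positive reward, and any scenario with positive reward contains a solution. It then suffices to test every state of the returned scenario.

## 3 RELATED WORK

The only earlier proof of which we are aware is that of (Saulières et al., 2023), and we retain three of its ideas: a passive agent, a state that records the environment's choices, and negation of the reward to exchange best and worst. That proof reduces from CLIQUE. The agent is moved along a random walk, and the state holds both its position and the visited vertices. The reward counts the edges missing among these vertices, which detects cliques through the start vertex.

For the most-probable case, Saulières et al. use a second construction. Moves that extend the clique receive probability $q$ and other moves probability $q'$, where $\alpha<q'/q<1$. This is the source of the condition $\alpha<1$. These values also need a normalization step, which is not given there. On a triangle, for example, the first move forces $2q=1$ and the second forces $q+q'=1$, so that $q'=q$.

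Our proof dispenses with the walk, the start vertex, the edge count, the second construction and the choice of probabilities. It also avoids the W[1]-completeness of CLIQUE, since it starts from the problem that defines the class.

Its ingredients are familiar from other settings. Guessing a few elements and then checking them is standard in parameterized complexity; see, for example, (Cai et al., 1997). Compactly described MDPs are studied in (Littman et al., 1998) and (Liberatore, 2004). Liberatore uses circuit descriptions, and proves hardness results with states that accumulate random literals. The tendency of most-probable paths to favor states with few successors is known in sequence labeling as label bias (Lafferty et al., 2001). Our contribution is to use this effect, through absorbing solutions and one extra step, to settle all three problems at once.

For the related task of explaining past actions, hardness results on importance scores are discussed in (Saulières et al., 2024). These concern sums over scenarios, whereas our problems ask for one optimal scenario.

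## 4 DISCUSSION

The case $\alpha=1$, excluded from the original most-probable statement, has a natural interpretation. A $(1,1)$-credible scenario is easy to produce by taking a most likely action and transition at each step. This is how Saulières et al. approximate the most-probable scenario. Proposition 1 shows that finding the most probable of these greedy scenarios is already hard, so breaking ties optimally is itself intractable unless FPT = W[P].

Like the original result, ours is a worst-case statement about compactly described MDPs whose number of successors per state grows with the input. If each state allows at most $b$ action-successor pairs, the at most $b^k$ scenarios of positive probability can simply be enumerated. The strengthening to W[P] uses general circuits. For the graph-based MDPs of Section 2.1 we claim only W[1]-hardness.

## 5 CONCLUSION

Making solutions absorbing causes reward and probability to select the same scenarios. One reduction, independent of $\alpha$ and $\beta$, then proves the whole hardness theorem for Scenario-Explanation directly from the definition of W[1], and extends it to the most-probable case with $\alpha=1$.

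## REFERENCES

Cai, L., Chen, J., Downey, R. G., and Fellows, M. R. (1997). On the parameterized complexity of short computation and factorization. *Arch. Math. Logic*, 36:321–337.

Downey, R. G. and Fellows, M. R. (1995a). Fixed-parameter tractability and completeness I: Basic results. *SIAM J. Comput.*, 24(4):873–921.

Downey, R. G. and Fellows, M. R. (1995b). Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.*, 141(1&2):109–131.

Lafferty, J., McCallum, A., and Pereira, F. (2001). Conditional random fields: Probabilistic models for segmenting and labeling sequence data. In *ICML*, pages 282–289.

Liberatore, P. (2004). On polynomial sized MDP succinct policies. *J. Artif. Intell. Res.*, 21:551–577.

Littman, M. L., Goldsmith, J., and Mundhenk, M. (1998). The computational complexity of probabilistic planning. *J. Artif. Intell. Res.*, 9:1–36.

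Saulières, L., Cooper, M. C., and Bannay, F. (2023). Reinforcement learning explained via reinforcement learning: Towards explainable policies through predictive explanation. In *ICAART*, volume 2, pages 35–44.

Saulières, L., Cooper, M. C., and Dupin de Saint-Cyr, F. (2024). Backward explanations via redefinition of predicates. *CoRR*, abs/2408.02606.
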